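\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\DeclareMathOperator{\trace}{tr}
\newcommand{\order}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{One-Pass Kernel Clustering in Almost Linear Memory\\ for Any Number of Clusters}
\author{Claude}
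\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-pass methods for Kernel K-means keep a low-rank approximation of the $n\times n$ kernel matrix, and their memory grows with the number of clusters. We show that this dependence can be removed. A deterministic algorithm reads each column once, uses $\order(n\eps^{-2}\log(1/\eps))$ words, and returns a kernel with a sparse inverse that preserves every feature-space distance within a factor $1\pm\order(\eps)$. It therefore preserves the cost of every partition into any number of clusters, and its description length is optimal up to the factor $\log(1/\eps)$. We then show that one pass and $n^{1+o(1)}\eps^{-4}$ words suffice even when the off-diagonal entries arrive one at a time in an adversarial order, provided that the ratio of nonzero distances is polynomially bounded. Both methods run in polynomial time, make no assumption on the spectrum, and yield an embedding of logarithmic dimension to which standard K-means can be applied.
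\end{abstract}

\section{Introduction}
\label{sec:introduction}
A kernel matrix $\K$ on $n$ data points has $n^2$ entries, which is often too many to keep. Pourkamali-Anaraki and Becker~\cite{PAB} proposed to read $\K$ once, compress it on the way, and run ordinary K-means on transformed data. Their summary is a rank-$r$ approximation, and they bound the loss in the clustering objective by twice the trace norm of the approximation error. Later work obtained $(1+\eps)$-approximations for $K$ clusters with $r$ of order $K/\eps$~\cite{CEMMP,MM,WGM}. The memory of this approach is at least of order $nK$, so the saving disappears when there are many clusters.

The transformed data do not have to be this large. By the Johnson--Lindenstrauss lemma~\cite{JL}, $\order(\eps^{-2}\log n)$ coordinates per point preserve all distances, and with them all clustering costs. However, the lemma projects feature vectors, and a kernel method has none. Obtaining them amounts to factoring $\K$, which is the matrix we cannot store.

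This paper shows that such an embedding can nevertheless be computed in a single pass and almost linear memory. We approximate the kernel by a full-rank matrix whose \emph{inverse} is sparse. If $\K$ arrives by columns, then $\order(n\eps^{-2}\log(1/\eps))$ words suffice, deterministically and for every kernel matrix (Theorem~\ref{thm:columns}). Our main result, Theorem~\ref{thm:entries}, allows the individual entries to arrive in an arbitrary order, as when they are produced by many independent workers, and uses $n\,2^{\order(\sqrt{\log n})}\eps^{-4}$ words times the logarithm of the distance range. Neither algorithm is told $K$. The gain is in memory only: our running times are polynomial but much larger than that of~\cite{PAB}, and the results are theoretical.

\subsection{Notation}
Vectors and matrices are set in bold. We write $a\approx_\eps b$ if $\exp(-\eps)b\le a\le\exp(\eps)b$, and assume $0<\eps\le1/2$ and $n\ge2$. The letter $f$ denotes one of the $N=n(n-1)/2$ pairs $\{i,j\}$ of distinct indices.

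We index the coordinates of $\R^{n-1}$ by $2,\ldots,n$, with canonical basis $\e_2,\ldots,\e_n$, and set $\e_1=\mathbf 0$. For $f=\{i,j\}$ with $i<j$ and a symmetric matrix $\X$ of order $n-1$, let
\[
\bb_f=\e_j-\e_i,\qquad \X(f)=\bb_f^T\X\bb_f .
\]

\section{Preliminaries}
\label{sec:prelim}

\subsection{Kernel K-means and Distances}
Let $\z_1,\ldots,\z_n$ be the feature vectors, so that $[\K]_{ij}=\langle\z_i,\z_j\rangle$. Their squared distances are
\[
D_{\{i,j\}}=\|\z_i-\z_j\|^2=[\K]_{ii}+[\K]_{jj}-2[\K]_{ij}.
\]
The Kernel K-means cost of a partition $\SSS=\{\SSS_1,\ldots,\SSS_K\}$ with centroids $\boldsymbol\mu_k$ is
\begin{equation}
\LLL(\SSS)=\sum_{k=1}^K\sum_{i\in\SSS_k}\|\z_i-\boldsymbol\mu_k\|^2
=\sum_{k=1}^K\frac1{|\SSS_k|}\sum_{f\subseteq\SSS_k}D_f .
\label{eq:cost}
\end{equation}
Hence an approximation of all $D_f$ in relative error approximates all costs, for all $K$, with the same error. The converse also holds, since $D_f/2$ is the cost of a partition into $n-1$ clusters.

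An array indexed by pairs is \emph{Euclidean} if it lists the squared distances of $n$ points in a Hilbert space. The Gram matrix $\G$ of $\z_2-\z_1,\ldots,\z_n-\z_1$ satisfies $\G(f)=D_f$. Conversely, any positive semidefinite $\X$, padded with a zero row and column, is a kernel matrix with squared distances $\X(f)$. Thus the Euclidean arrays form a closed convex cone.

\subsection{The One-Pass Model}
In the \emph{column model}, the columns of $\K$ are presented once each, in any order. We number the points by arrival and use only the entries $[\K]_{it}$, $i\le t$, of column $t$. In the \emph{entry model}, the diagonal is known in advance, as it is for normalized kernels. Every pair $\{i,j\}$ is then presented exactly once with its value $[\K]_{ij}$, in an arbitrary order that does not depend on the random choices of the algorithm. In both models there is no other access to the data.

A word holds a real number or an integer of $\order(\log n)$ bits, and real arithmetic is exact. We do not hide information in the digits of real numbers: apart from the diagonal, everything that we retain between arrivals is determined by lists of indices, signs, exponents and short integers.

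We use the following standard tool, known as $\ell_0$-sampling~\cite{JST}. There is a random linear sketch for vectors in $\mathbb Z^N$ with polynomially bounded entries that takes $\log^{\order(1)}n$ bits, random seed included, and polynomial time. For each fixed vector, with probability at least $1-n^{-4}$, it either returns a nonzero coordinate and its value or correctly reports that the vector is zero.

\subsection{Prior Work on Memory-Efficient Kernel Clustering}
\label{sec:prior}
Low-rank approximation to rank $\order(K/\eps)$ preserves the optimal K-means solution up to a factor $1+\eps$~\cite{CEMMP}. For kernel matrices, such approximations are obtained by leverage score sampling~\cite{MM} or by Nystr\"om sketches~\cite{TYUC,WGM}, and the latter can be formed in one pass. These are the strongest one-pass guarantees for general kernels that we know of, and they store at least order $nK/\eps$ numbers. It is also necessary to \emph{read} $\Omega(nK/\eps)$ entries~\cite{FWY}. Our results show that the memory can be far smaller than this. Kernel coresets~\cite{JKLZ} have size independent of $n$, but they keep data points and evaluate the kernel on them later, and labeling all points requires another look at the data.

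When coordinates are available, Euclidean distances can be compressed to $\order(n\eps^{-2}\log n)$ bits, with additive error~\cite{AK} or, at a small extra cost for the range of scales, with relative error~\cite{IW}. These encoders work offline from the points. Distance matrices streamed in arbitrary order have been studied for fitting ultrametrics and tree metrics~\cite{CDKP}. We are not aware of earlier work that recovers a general Euclidean metric from such a stream.

Several of our ingredients are borrowed. Rank-one updates analyzed through the log-determinant divergence come from kernel and metric learning~\cite{KSD,ITML}, and related regularizers give near-linear bounds for online matrix prediction with additive error~\cite{HKS,Christiano}. Storing only the mistakes of an online learner is a classical compression scheme~\cite{FW}. Lemma~\ref{lem:volume} is a variant of Feige's comparison between volumes and spanning trees~\cite{Feige}. Section~\ref{sec:entries} draws on learners that report their own confidence~\cite{LLW}, on joint prediction of moments~\cite{Jung}, and on spending a fresh sketch in each round of an adaptive computation~\cite{AGM}.

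\section{Sparse-Inverse Kernel K-means Clustering}
\label{sec:columns}
In this section we describe our representation and compute it in the column model. A \emph{network} is a list of edges $f$ with real weights $c$, of either sign, such that $\sum c\,\bb_f\bb_f^T$ is positive definite. We identify the network with the inverse $\X$ of this sum, so that $\X(f)$ is the effective resistance between the two points of $f$. The dense matrix $\X$ is never formed. For a network with $m$ edges, the conjugate gradient method computes $\X\bb_f$, and hence $\X(f)$, with $\order(nm)$ operations and $\order(m)$ words.

A \emph{step of size $\gamma$ on $f$} appends the edge $f$ with weight $\gamma/\X(f)$. We measure progress toward a positive definite target $\A$ by
\[
\Delta(\A,\X)=\trace(\A\X^{-1})-\ln\det(\A\X^{-1})-(n-1).
\]
This quantity is nonnegative, because $x-\ln x-1\ge0$ for each eigenvalue $x$ of $\A\X^{-1}$.

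\begin{lem}
\label{lem:step}
A step of size $\gamma\in[-1/2,1/2]$ on $f$ produces a network, and changes $\Delta(\A,\X)$ by at most
\begin{equation}
\gamma\left(\frac{\A(f)}{\X(f)}-1\right)+\gamma^2 .
\label{eq:step}
\end{equation}
Let $0<\beta\le1/4$. If $\X(f)\ge\exp(2\beta)\A(f)$, then the step of size $\beta$ lowers $\Delta$ by at least $\beta^2/2$. If $\X(f)\le\exp(-2\beta)\A(f)$, then so does the step of size $-\beta$.
\end{lem}
\begin{proof}
The new inverse is $\X^{-1/2}(\I+\gamma\mathbf u\mathbf u^T)\X^{-1/2}$ for a unit vector $\mathbf u$. It is positive definite, and its determinant is $(1+\gamma)\det\X^{-1}$. The change in $\Delta$ is therefore $\gamma\A(f)/\X(f)-\ln(1+\gamma)$, and $\ln(1+\gamma)\ge\gamma-\gamma^2$. For the last two claims, use $\exp(-2\beta)-1\le-3\beta/2$ and $\exp(2\beta)-1\ge2\beta$ in~\eqref{eq:step}.
\end{proof}

Suppose that we are given a value $V$ with $\X(f)\not\approx_{3\beta}V$. A \emph{$\beta$-correction toward $V$} is the step on $f$ of size $\beta$ if $\X(f)>V$, and of size $-\beta$ otherwise. Whenever $V\approx_\beta\A(f)$, it lowers $\Delta(\A,\X)$ by at least $\beta^2/2$.

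The number of corrections is thus governed by the initial divergence. The matrix $\G$ may be singular, so we take a perturbation of it as the target. The next lemma supplies a perturbation with short distances and large volume, whatever the range of scales in the data.

\begin{lem}
\label{lem:volume}
Let $\z_1,\ldots,\z_n$ be distinct and let $\rho_t=\min_{i<t}\|\z_t-\z_i\|$. There is a positive definite $\G'$ with $\G'(f)\le D_f$ for all $f$ and
\[
\det\G'\ \ge\ \prod_{t=2}^n\frac{\rho_t^2}{2\exp(4)} .
\]
\end{lem}
\begin{proof}
For $\tau>0$, join all points at distance at most $\tau$, and let $\mathcal P_\tau$ be the partition into connected components. Let $\z_i'$ be the square-integrable function of $\tau\in(0,\max_f\sqrt{D_f})$ whose value has one coordinate for each subset of the points. The coordinate of the component of $i$ in $\mathcal P_\tau$ is $\sqrt\tau$, and the others are zero. Let $\G'$ be the Gram matrix of the vectors $\z_i'-\z_1'$. The two points of $f$ share a component once $\tau\ge\sqrt{D_f}$, so $\G'(f)\le\int_0^{\sqrt{D_f}}2\tau\,d\tau=D_f$.

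Let $h_t\in(0,\rho_t]$ be the least $\tau$ at which $t$ shares a component with an earlier point. For $\tau<h_t$, the nonzero coordinate of $\z'_t$ vanishes for all earlier points. The squared distance from $\z_t'$ to their affine span is thus at least $h_t^2/2$, and $\det\G'\ge\prod_{t\ge2}(h_t^2/2)$.

It remains to compare $h_t$ with $\rho_t$. Exactly $|\mathcal P_\tau|-1$ indices $t\ge2$ have $h_t>\tau$. The points with $\rho_t>\tau$, together with $\z_1$, are pairwise more than $\tau$ apart. The edges of length at most $\tau$ in a minimum spanning tree span the components of $\mathcal P_\tau$; let $\Lambda(\tau)$ be their total length. If a component contains $m\ge2$ of the separated points, then a closed walk around its tree shows that $m\tau$ is at most twice the length of that tree. Summing over components gives
\[
\#\{t\ge2:\rho_t>\tau\}\le|\mathcal P_\tau|-1+2\Lambda(\tau)/\tau .
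\]
Consequently,
\[
\sum_{t=2}^n\ln\frac{\rho_t}{h_t}=\int_0^\infty\#\{t:h_t\le\tau<\rho_t\}\frac{d\tau}\tau\le\int_0^\infty\frac{2\Lambda(\tau)}{\tau^2}\,d\tau=2(n-1),
\]
since a tree edge of length $l$ contributes $2l\int_l^\infty\tau^{-2}d\tau=2$.
\end{proof}

Alg.~\ref{alg:columns} is stated for distinct points. A point at distance zero from an earlier one is recorded as a copy of it and skipped.

\begin{algorithm}[t]
\caption{One Pass over the Columns}
\label{alg:columns}
\textbf{Input:} columns of $\K$, accuracy $\eps$\qquad\textbf{Output:} network $\widehat\X$
\begin{algorithmic}[1]
\STATE $\beta\leftarrow\eps/15$; read $[\K]_{11}$; start $\X$ with no edges
\FOR{$t=2,\ldots,n$}
\STATE read column $t$; $\pi(t)\leftarrow$ a nearest earlier point; $w_t\leftarrow$ the power of $2$ in $(\rho_t^2/2,\rho_t^2]$
\STATE add the tree edge $\{\pi(t),t\}$ with weight $1/w_t$ to $\X$
\STATE for $f=\{1,t\},\ldots,\{t-1,t\}$ in turn, apply $\beta$-corrections toward $D_f$ until $\X(f)\approx_{3\beta}D_f$
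\ENDFOR
\STATE let $V_f$ denote the value of $\X(f)$ when line 5 finished with $f$ (recomputed on demand)
\STATE $\widehat\X\leftarrow$ the network of tree edges alone
\STATE while some $f$ has $\widehat\X(f)\not\approx_{12\beta}V_f$, apply a $4\beta$-correction toward $V_f$
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:columns}
For every positive semidefinite $\K$ in the column model, Alg.~\ref{alg:columns} uses $\order(n\eps^{-2}\log(1/\eps))$ words and time polynomial in $n$ and $1/\eps$. It returns a network with $\order(n\eps^{-2}\log(1/\eps))$ edges such that $\widehat\X(f)\approx_\eps D_f$ for all $f$.
\end{thm}
\begin{proof}
Let $\X_0$ be the network of all $n-1$ tree edges. The vectors $\bb_{\{\pi(t),t\}}$ form a triangular basis with unit diagonal, so $\det\X_0=\prod_tw_t$. In this basis the tree edges of points after $t$ form a diagonal block that is separate from all edges among the first $t$ points. They do not affect $\X(f)$ for pairs among these points, so we may analyze the pass as if it started from $\X_0$.

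Take $\A=\G+\beta\G'$ with $\G'$ from Lemma~\ref{lem:volume}. Then $\A(f)\approx_\beta D_f$ for all $f$. Moreover,
\[
\trace(\A\X_0^{-1})=\sum_{t=2}^n\frac{\A(\{\pi(t),t\})}{w_t}\le2(1+\beta)(n-1),\qquad
\det(\A\X_0^{-1})\ge\left(\frac{\beta}{2\exp(4)}\right)^{n-1}.
\]
Since $\beta\le1/30$, we get $\Delta(\A,\X_0)\le n(6+\ln(1/\beta))$. By Lemma~\ref{lem:step}, the whole pass makes at most $2n\beta^{-2}(6+\ln(1/\beta))$ corrections.

The corrections are listed in the order in which their pairs were processed. Hence $V_f$ can be recomputed from the tree and a known prefix of the list. We have $V_f\approx_{3\beta}D_f$, and so $V_f\approx_{4\beta}\A(f)$. Lemma~\ref{lem:step} with $4\beta$ in place of $\beta$ shows that line 9 stops after at most $\Delta(\A,\X_0)/(8\beta^2)$ corrections. At that point $\widehat\X(f)\approx_{15\beta}D_f$ for all $f$. The memory consists of the two edge lists, the diagonal, one column and the workspace of the linear solver.
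\end{proof}

In particular, every finite subset of a Hilbert space is approximated by the effective resistances of a sparse signed graph. The size of this summary is nearly tight. The weights can be recomputed from the tree, the exponents of the $w_t$, and the pair and sign of each step. For distances in $[1,M]$ this takes
\[
\order\big(n\eps^{-2}\log(1/\eps)\log n+n\log\log M\big)
\]
bits. For $\eps\ge n^{-0.49}$, any summary of all distances needs $\Omega(n\eps^{-2}\log n+n\log\log M)$ bits, even if it is computed offline from coordinates~\cite{IW}.

Next, we turn a network into transformed data for standard K-means.

\begin{cor}
\label{cor:embedding}
From $\widehat\X$ one can generate $\Y\in\R^{r\times n}$ in polynomial time, with $\order(rn)$ additional words, such that the K-means cost $\LLL_\Y$ of its columns has the following properties.
\begin{enumerate}
\item For $r=\order(\eps^{-2}\log n)$, with probability at least $1-1/n$, we have $\LLL_\Y(\SSS)\approx_{2\eps}\LLL(\SSS)$ for all partitions $\SSS$ into any number of clusters.
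\item For a given $K$ and $r=\order(\eps^{-2}\log(K/\eps))$, the same holds for all $K$-partitions with probability at least $0.99$.
\end{enumerate}
A $c$-approximate K-means solution for $\Y$ is then a $c\exp(4\eps)$-approximate Kernel K-means solution.
\end{cor}
\begin{proof}
Set $y_1=0$ and $y_t=y_{\pi(t)}+\sqrt{w_t}\,g_t$ with independent standard normal $g_t$. Then $\y=(y_2,\ldots,y_n)^T$ has covariance $\X_0$. For each step of size $\gamma$ on $f$, applied to the current network $\X$, update
\[
\y\leftarrow\y+\big((1+\gamma)^{-1/2}-1\big)\frac{\bb_f^T\y}{\X(f)}\,\X\bb_f .
\]
The covariance becomes $\X-\frac{\gamma}{1+\gamma}\X\bb_f\bb_f^T\X/\X(f)$, which is the new network by the Sherman--Morrison formula. Take $r$ independent copies of the final $(y_1,\ldots,y_n)$, divided by $\sqrt r$, as the rows of $\Y$. Then $\Y$ is distributed as a Gaussian projection of points with squared distances $\widehat\X(f)$. With the stated values of $r$ and probabilities, such a projection preserves all squared distances~\cite{JL}, respectively the costs of all $K$-partitions~\cite{MMR}, within a factor $\exp(\pm\eps)$. Combine this with~\eqref{eq:cost}.
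\end{proof}

\section{The Proposed Method for an Arbitrary Entry Order}
\label{sec:entries}
Alg.~\ref{alg:columns} depends on knowing when each pair arrived. The network is accurate on $f$ at that moment, but later steps can spoil it. In the entry model we cannot afford to remember the order, or even which pairs came in the first half of the stream. Rounding the entries and sketching them does not help, because a constant fraction of them may lie close to rounding boundaries, where no approximation can predict the rounded value.

We instead let each pair have its own rounding rule, which develops during the pass. The pair collects a short list of \emph{anchors}, which are values that were at some time predicted for it with confidence. Nearby anchors are grouped into intervals separated by gaps, and on arrival the pair adds the number of its interval to linear sketches. The gaps make this label predictable from any good approximation, so the sketches can later expose the errors of a candidate network. The main difficulty is to keep the lists of anchors short.

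\begin{thm}
\label{thm:entries}
Let $0<\sigma\le M$ be given, and suppose that $D_f\le M$ for all $f$. In the entry model there is a randomized polynomial-time algorithm that makes one pass, uses
\[
n\,\eps^{-4}\,2^{\order(\sqrt{\log n})}\log(4M/\sigma)
\]
words, and with probability at least $1-1/n$ returns a network $\Z$ with $\Z(f)\approx_\eps D_f+\sigma$ for all $f$.
\end{thm}

If the nonzero $D_f$ are at least $D_{\min}$, take $\sigma=\eps D_{\min}/4$. The pairs with $\Z(f)<D_{\min}/2$ are then exactly the coincident pairs, and all other pairs have $\Z(f)\approx_{2\eps}D_f$. After merging coincident points, we can feed the Euclidean array $\Z(f)$ to Alg.~\ref{alg:columns}. The conclusions of Theorem~\ref{thm:columns} and Corollary~\ref{cor:embedding} follow, with $\eps$ rescaled by a constant. For $M/D_{\min}\le n^{\order(1)}$ the memory is $n^{1+o(1)}\eps^{-4}$. If $\eps<1/n$, this bound allows us to store all entries.

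The rest of this section describes the algorithm and proves the theorem.

\subsection{Two Networks and Their Anchors}
Put $H_f=D_f+\sigma$ and $d_f=\sqrt{H_f}$. We maintain a network $\PP$ that predicts $H_f$ and a network $\Q$ that predicts $d_f$. The discrepancy between $\PP(f)$ and $\Q(f)^2$ plays the role of a variance. The networks start as stars centered at point $1$, with matrices $\PP_0=2M\I$ and $\Q_0=\sqrt{2M}\,\I$.

\begin{lem}
\label{lem:targets}
There are positive definite $\A,\A'$ with $\A(f)=H_f$ and $\A'(f)=d_f$ for all $f$, and
\[
\Delta(\A,\PP_0)+\Delta(\A',\Q_0)\le\Delta_0:=2n\ln(4M/\sigma).
\]
\end{lem}
\begin{proof}
The array of all ones has Gram matrix $(\I+\mathbf 1\mathbf 1^T)/2\succeq\I/2$. Thus $\A$ exists and $\A\succeq\sigma\I/2$. Following Schoenberg~\cite{Schoenberg}, write
\[
d_f-\sqrt\sigma=\frac1{2\sqrt\pi}\int_0^\infty\big(1-\exp(-uD_f)\big)\exp(-u\sigma)\,u^{-3/2}\,du .
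\]
Each array $1-\exp(-uD_f)$ is Euclidean because the Gaussian kernel is positive semidefinite. Hence $\A'$ exists and $\A'\succeq\sqrt\sigma\,\I/2$. The diagonal entries of $\A$ and $\A'$ are at most $2M$ and $\sqrt{2M}$, so both trace terms are at most $n-1$. The eigenvalue bounds show that each log-determinant term is at most $(n-1)\ln(4M/\sigma)$.
\end{proof}

The parameters are
\[
T=1+\big\lceil\sqrt{\log_2n}\,\big\rceil,\quad B=2^{T-1},\quad\delta=\frac{\eps}{2^{T+4}},\quad\beta=\frac{\delta^2}{2500\,TB},\quad s=\Big\lceil\frac{\Delta_0}{\beta^2}\Big\rceil,
\]
and $p_j=\min\{1,sB^{j-1}/N\}$ for $1\le j\le T$. Note that $p_T=1$, since $s\ge n$ and $B^{T-1}\ge n$. Also, $s$ is within the memory bound of Theorem~\ref{thm:entries}. We may assume $s\le N$, because otherwise we can store all $H_f$ and run Alg.~\ref{alg:columns}.

A pair is \emph{settled} if currently $\PP(f)\approx_{9\beta}\Q(f)^2$. Its anchors $\alpha_1(f),\alpha_2(f),\ldots$ are recorded values of $\ln\Q(f)$, and we call $j$ the \emph{level} of $\alpha_j(f)$. To \emph{test} a settled pair $f$ is to apply, simultaneously, the step of size $-\beta\PP(f)/\Q(f)^2$ on $f$ to $\PP$ and the step of size $2\beta$ on $f$ to $\Q$. A test does not use the value $D_f$, so it is available even if $f$ has already passed or has not yet arrived.

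The anchors of a pair are grouped into numbered \emph{intervals} as follows. Let $\theta_j=\eps2^{-j-1}$. If $\alpha_j(f)$ is within $\theta_j$ of an existing interval of $f$, extend that interval just enough to contain it. Otherwise open a new interval consisting of this one point, and give it the next unused number in $\{1,\ldots,T\}$.

\begin{lem}
\label{lem:intervals}
After at most $T$ anchors, every interval of $f$ has length at most $\eps/4$, and distinct intervals are more than $8\delta$ apart.
\end{lem}
\begin{proof}
By induction, distinct intervals are more than $\theta_j$ apart after $j$ anchors. Indeed, the gaps before anchor $j$ exceed $\theta_{j-1}=2\theta_j$. So at most one interval is eligible for extension, and extending it leaves gaps larger than $\theta_j$. A new interval has such gaps by definition. Finally, $\theta_T=8\delta$ and $\sum_{j\ge2}\theta_j=\eps/4$.
\end{proof}

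\begin{algorithm}[t]
\caption{One Pass over the Entries}
\label{alg:entries}
\textbf{Procedure} \textsc{Scan}
\begin{algorithmic}[1]
\FOR{all pairs $f$ in lexicographic order}
\STATE $j\leftarrow1+{}$the number of anchors of $f$
\IF{$f$ is settled, $j\le T$, and either $j=1$ or $|\ln\Q(f)-\alpha_{j-1}(f)|>\delta$}
\STATE $\alpha_j(f)\leftarrow\ln\Q(f)$
\STATE with probability $p_j$, using a fresh coin, test $f$ and restart \textsc{Scan} from the first pair
\ENDIF
\ENDFOR
\end{algorithmic}
\textbf{Main loop}
\begin{algorithmic}[1]
\STATE initialize $\PP$, $\Q$ and $s$ independent $\ell_0$-sketches of a vector $\boldsymbol\ell=\mathbf 0\in\mathbb Z^N$; run \textsc{Scan}
\FOR{each arriving pair $f$}
\WHILE{$\PP(f)\not\approx_{3\beta}H_f$ or $\Q(f)\not\approx_{3\beta}d_f$}
\STATE apply one $\beta$-correction to an offending network, toward $H_f$ or $d_f$ respectively; run \textsc{Scan}
\ENDWHILE
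\IF{$f$ has $T$ anchors}
\STATE store $f$ and a power $V_f$ of $1+\delta$ with $V_f\approx_\delta H_f$
\ELSE
\STATE $\ell_f\leftarrow$ the number of the interval containing the last anchor of $f$; update all sketches
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The pass is given in Alg.~\ref{alg:entries}. \emph{The anchors are never stored.} We keep only the chronological log of corrections and tests. Each prefix of the log determines a state $(\PP,\Q)$, and exactly one scan is started in each state. That scan covered all pairs if the next log entry is a correction, and it covered the pairs up to and including $g$ if the next entry is a test of $g$. For the current state we know the position of the scan. We can therefore recompute the anchors and intervals of any one pair by going through the states in order and applying line 3 of \textsc{Scan}. This takes polynomial time and $\order(T)$ words beyond the workspace of the linear solver.

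\subsection{Memory Analysis}
An anchor $\alpha$ of $f$ is \emph{wrong} if $|\alpha-\ln d_f|>\delta/2$. The algorithm cannot recognize wrong anchors, but testing one lowers the divergence substantially. It follows that few anchors are wrong, and that few pairs reach a high level.

\begin{lem}
\label{lem:memory}
With probability at least $1-n^{-4}$, Alg.~\ref{alg:entries} makes at most $3Ts$ tests and $122Ts$ corrections, and stores at most $s$ pairs.
\end{lem}
\begin{proof}
We track $\Delta(\A,\PP)+\Delta(\A',\Q)$, which starts at no more than $\Delta_0\le\beta^2s$ and stays nonnegative. Each correction lowers it by at least $\beta^2/2$. Consider a test of $f$. Write $a=\Q(f)$, so that the new anchor is $\ln a$, and write $q=\PP(f)/a^2\approx_{9\beta}1$. By~\eqref{eq:step}, the test changes the sum by at most
\begin{align*}
&-\beta q\Big(\frac{d_f^2}{qa^2}-1\Big)+\beta^2q^2+2\beta\Big(\frac{d_f}a-1\Big)+4\beta^2\\
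&\qquad=-\beta\Big(\frac{d_f}a-1\Big)^2+\beta(q-1)+\beta^2(q^2+4)\ \le\ -\beta\Big(\frac{d_f}a-1\Big)^2+15\beta^2 ,
\end{align*}
where we used $q-1\le9.5\beta$ and $q^2\le1.2$, valid for $\beta\le0.01$. If the anchor is wrong, then $(d_f/a-1)^2\ge(1-\exp(-\delta/2))^2\ge\delta^2/5$. Thus, at any time with $c$ corrections and $m$ tests, of which $\omega$ were tests of wrong anchors,
\begin{equation}
\frac{c\beta^2}2+\frac{\omega\beta\delta^2}5\le\beta^2(s+15m).
\label{eq:budget}
\end{equation}

Next, let $N_j$ and $W_j$ be the current numbers of anchors and of wrong anchors at level $j$. The coins of the level-$j$ anchors, listed in order of creation, are independent with success probability $p_j$. The same is true of the coins of the wrong ones, because whether an anchor is wrong is determined before its coin is tossed. We extend both sequences to length $N$ with further independent coins. Let $\lambda=20\ln n\le s/(4B)$. By Chernoff's inequality, a binomial variable with mean $\mu$ exceeds $2\mu+\lambda$, or falls below $(\mu-\lambda)/2$, with probability at most $\exp(-3\lambda/8)$ each. Take a union bound over the $2NT\le n^3$ prefixes of these sequences. With probability at least $1-n^{-4}$, at all times and for all $j$,
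\begin{equation}
\#\{\text{tests at level }j\}\le2p_jN_j+\lambda,\qquad p_jW_j\le2\omega+\lambda .
\label{eq:coins}
\end{equation}

Assume~\eqref{eq:coins}, and consider any time at which $m\le4Ts$ and every anchor has had its coin tossed. By~\eqref{eq:budget},
\[
c\le122Ts,\qquad\omega\le\frac{305\,\beta Ts}{\delta^2}\le\frac s{8B},
\]
and so $p_jW_j\le s/(2B)$ for all $j$. Consecutive anchors of a pair differ by more than $\delta$, so at least one of them is wrong. Hence $N_{j+1}\le W_j+W_{j+1}$. Since $p_{j+1}\le Bp_j$,
\[
p_{j+1}N_{j+1}\le Bp_jW_j+p_{j+1}W_{j+1}\le s .
\]
Also $p_1N_1\le p_1N\le s$. By~\eqref{eq:coins}, each level has had at most $2s+\lambda\le3s$ tests, so in fact $m\le3Ts$. As $m$ increases by one at a time, it can never exceed $3Ts$, and these bounds hold throughout the pass. Every stored pair has an anchor of level $T$, and $N_T=p_TN_T\le s$.
\end{proof}

\subsection{Recovering the Kernel}

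\begin{proof}[Proof of Theorem~\ref{thm:entries}]
We abort if a bound of Lemma~\ref{lem:memory} is exceeded. Otherwise the log, the stored pairs and the sketches take $s\log^{\order(1)}n$ words, and the pass takes polynomial time.

Consider a pair $f$ that was not stored. When its while loop ended, $\PP(f)\approx_{3\beta}d_f^2$ and $\Q(f)\approx_{3\beta}d_f$, so $f$ was settled. The scan of that state had been completed, and $f$ had fewer than $T$ anchors. Therefore $f$ had a last anchor, and it was within $\delta$ of $\ln\Q(f)$. Since $3\beta\le\delta$ and intervals only grow, we obtain at the end of the pass that
\begin{equation}
\ln d_f\text{ is within }2\delta\text{ of the interval of $f$ with number }\ell_f .
\label{eq:label}
\end{equation}
For a stored pair, $\ell_f=0$. Because every pair arrives exactly once, these two cases describe the whole sketched vector $\boldsymbol\ell$.

We now build $\Z$, starting from the star $\PP_0$. Any $\Z$ defines a vector $\boldsymbol\ell^{\Z}$ of predicted labels. For a pair $f$ that was not stored, $\ell_f^{\Z}$ is the number of the final interval of $f$ within $4\delta$ of $\frac12\ln\Z(f)$, or $0$ if there is none. By Lemma~\ref{lem:intervals} there is at most one such interval. For a stored pair, $\ell_f^{\Z}=0$. We can generate $\boldsymbol\ell^{\Z}$ one coordinate at a time from the log. Repeat the following round.
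\begin{enumerate}
\item If some stored pair has $\Z(f)\not\approx_{3\delta}V_f$, apply a $\delta$-correction toward $V_f$ and end the round.
\item Otherwise take an unused sketch, subtract $\boldsymbol\ell^{\Z}$ from it by linearity, and query it. If it reports that $\boldsymbol\ell-\boldsymbol\ell^{\Z}=\mathbf 0$, return $\Z$.
\item Otherwise we obtain a pair $f$ with $\ell_f\ne\ell_f^{\Z}$, together with $\ell_f$. Then $\frac12\ln\Z(f)$ lies more than $4\delta$ above or below the interval with number $\ell_f$. Apply the step on $f$ of size $\delta$ in the first case and $-\delta$ in the second.
\end{enumerate}
In step 3, \eqref{eq:label} shows that $\ln\Z(f)-\ln H_f$ has absolute value larger than $4\delta$ and the same sign as the step. By Lemma~\ref{lem:step}, every round except the last lowers $\Delta(\A,\Z)$ by at least $\delta^2/2$. So there are at most $1+2\Delta_0/\delta^2\le s$ rounds, and $\Z$ has $\order(s)$ edges. The vector queried in a round depends only on the input, the coins of the pass and the sketches used earlier. It is independent of the sketch that answers the query. Hence all answers are correct except with probability $sn^{-4}\le n^{-2}$, and the total failure probability is at most $n^{-2}+n^{-4}\le1/n$.

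When $\Z$ is returned, every stored pair has $\Z(f)\approx_{4\delta}H_f$. For every other pair, $\frac12\ln\Z(f)$ is within $4\delta$ of the interval with number $\ell_f$. By~\eqref{eq:label} and Lemma~\ref{lem:intervals},
\[
|\ln\Z(f)-\ln H_f|\le2\,(4\delta+\eps/4+2\delta)\le\eps ,
\]
where we used $\delta\le\eps/64$.
\end{proof}

The factor $2^{\order(\sqrt{\log n})}$ balances two costs. Making each level $B$ times rarer than the previous one costs a power of $B$ in memory. Keeping the intervals separated over $T$ levels costs a power of $2^T$. We need $B^{T-1}\ge n$ so that the pairs at the last level can be stored.

\section{Conclusions}
\label{sec:conclusions}
We showed that the memory needed for one-pass Kernel K-means does not have to grow with the number of clusters. A kernel with a sparse inverse preserves every clustering cost in relative error. It can be computed from one pass over the columns with a nearly optimal description length, and from one pass over adversarially ordered entries in almost linear memory. In both cases the clustering itself is left to standard K-means in logarithmic dimension.

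We do not know whether the factor $2^{\order(\sqrt{\log n})}$ in the entry model can be reduced to a power of $\log n$. It also remains open to achieve our memory bounds with a running time close to the $n^2$ cost of reading the matrix.

\end{document}
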